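\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Passivity of Fractional-Order Viscoelastic Rendering:
A Short Proof for Odd Memory Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A haptic interface needs enough physical damping to absorb the energy that a
sampled virtual environment can generate. Gemalmaz, Tolasa, and Patoglu gave
this amount in closed form for the fractional-order standard linear solid,
implemented with a truncated Gr\"unwald--Letnikov derivative of order
$0<\alpha<1$. Their result assumes an odd memory length and positive
coefficients in the series branch. It rests on the fact that the
Colgate--Schenkel passivity condition is then most restrictive at the Nyquist
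frequency. We give a short and complete proof under the same assumptions. The
differences of the memory weights are grouped in pairs, their log-convexity
yields a sum of squares, and one application of the Cauchy--Schwarz inequality
finishes the argument. The proof also shows that no other positive frequency
in the Nyquist band attains the maximum.
\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{irtual} tissues in haptic simulators should creep and relax
as real tissues do. The fractional-order standard linear solid~(FO-SLS)
reproduces both effects with four parameters. Its fractional derivative
depends on the whole past of the motion, so a real-time implementation keeps
only $N$ past samples. The designer must then know how much damping the device
needs in order to render the truncated model passively.

The condition of Colgate and Schenkel~\cite{CS} expresses this damping as the
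maximum of a \emph{passivity function} of frequency. Truncation makes the
function oscillate, and its maximum is difficult to locate by differentiation.
The main result of Gemalmaz, Tolasa, and
Patoglu~\cite[Lemma~1 and Proposition~1]{GTP} places the maximum at the
Nyquist frequency when $N$ is odd, the order lies in $(0,1)$, and the
coefficients of the series branch are positive. A closed-form passivity bound
follows.

This study proves that result by finite algebra. We subtract the passivity
function from its Nyquist value and bound the difference from below by a sum
of squares. The argument needs no search for critical points, no subdivision
of the frequency or parameter range, and no estimate of the truncation error.

\medskip
\noindent\emph{Contributions:}
\begin{itemize}
\item[(i)] We give a self-contained proof of the Nyquist maximum and of the
passivity bound for every odd $N$, over the whole parameter range
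of~\cite{GTP}. As in that work, passivity is understood in the sense of the
Colgate--Schenkel condition.
\item[(ii)] Under the same assumptions, we show that the maximizer is unique
among the positive frequencies of the Nyquist band. We also correct an
auxiliary hypergeometric expression in~\cite{GTP}; the bound itself is
unaffected.
\end{itemize}

\section{Related Work}

\subsection{Passivity of Sampled-Data Rendering}

Colgate and Schenkel~\cite{CS} derived the frequency-domain condition from
which both~\cite{GTP} and this study start. Fardad and Bamieh~\cite{FB} gave a
criterion for more general sampled-data systems, and Roberts, Moore, and
Colgate~\cite{RMC} revisited the original bound with a rigorous derivation.
Fractional-order controllers for haptics were analyzed by
Tokatli~\cite{Tokatli}.

The bound for the finite-memory FO-SLS model, the role of the parity of $N$,
and the reductions to classical models are all due to Gemalmaz, Tolasa, and
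Patoglu~\cite{GTP}. Their article refers to a supplementary document for proof
sketches. That document was not available to us, so we make no line-by-line
comparison with it. We know of no other proof of the result.

\subsection{Partial Sums of the Binomial Series}

The truncated derivative is a partial sum of the series for $(1-q)^\alpha$.
The closest result on such sums is the case $\beta=1$ of Brannan's conjecture:
for $0<\alpha<1$, a partial sum of odd degree has its largest modulus on the
unit circle at $q=-1$. Barnard, Jayatilake, and Solynin~\cite{BJS} studied
related trigonometric inequalities. The case $\beta=1$ was settled through
integral representations by Sz\'asz~\cite{Szasz} and by Deniz,
\c{C}a\u{g}lar, and Sz\'asz~\cite{DCS}, and Barnard and Richards~\cite{BR}
gave a direct analytic proof. Dunster~\cite{Dunster} reviews this history.

Brannan's inequality bounds the real part of the partial sum, and the
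Fej\'er--Jackson inequality~\cite{Jackson} determines the sign of its
imaginary part. Together they offer a route to the Kelvin--Voigt case, where
the impedance is affine in the sum. Our proof uses neither inequality, and it
treats the rational FO-SLS impedance directly.

The individual devices that we use are classical. Multiplying a polynomial by
$1-q$ to expose the differences of its coefficients is the idea behind the
Enestr\"om--Kakeya theorem~\cite{Kakeya}. Completing squares one at a time is
the standard positivity test for tridiagonal quadratic forms, as in the work
of Wall and Wetzel~\cite{WW}. What we add is the pairing in
Eqn.~\eqref{eq:pair}, which lets a single sum of squares control both terms of
the passivity inequality.

\section{Preliminaries}

\subsection{Discrete-Time Model of Viscoelasticity}

The FO-SLS model places a spring $K_0$ in parallel with a series branch. The
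branch consists of a spring $K_1$ and a fractional element with coefficient
$B_1$ and order $\alpha$. With $T$ denoting the sampling period, we assume
\begin{equation}
\label{eq:assume}
K_0\in\mathbb{R},\qquad K_1,\,B_1,\,T>0,\qquad 0<\alpha<1 .
\end{equation}
The Gr\"unwald--Letnikov weights $c_k=(-1)^k\binom{\alpha}{k}$ satisfy
\begin{equation}
\label{eq:rec}
c_0=1,\qquad (k+1)\,c_{k+1}=(k-\alpha)\,c_k\quad(k\ge0).
\end{equation}
For a memory length $N\ge1$, let
\begin{equation*}
S(q)=\sum_{k=0}^{N}c_kq^k,\qquad
\Delta_p=S(-1),\qquad
\lambda=\frac{K_1T^\alpha}{B_1}.
\end{equation*}
The virtual environment of~\cite{GTP} is
\begin{align}
H(z)&=K_0+\frac{K_1B_1S(z^{-1})}{K_1T^\alpha+B_1S(z^{-1})}\nonumber\\
&=K_0+K_1-\frac{K_1\lambda}{\lambda+S(z^{-1})}.\label{eq:H}
\end{align}

By Eqn.~\eqref{eq:rec}, $c_1=-\alpha$ and $c_k<0$ for all $k\ge1$. Summing
$\alpha c_k=kc_k-(k+1)c_{k+1}$ over $0\le k\le N$ gives
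$\alpha S(1)=-(N+1)c_{N+1}>0$. Hence
\begin{equation}
\label{eq:stable}
\Re\,S(q)\ge S(1)>0\qquad(|q|\le1),
\end{equation}
so $H$ is causal and has no poles in $|z|\ge1$.

\subsection{Differences of the Short-Memory Weights}

Write $(1-q)S(q)=1+\sum_{k=1}^{N+1}d_kq^k$, so that
\begin{equation*}
d_k=c_k-c_{k-1}\quad(1\le k\le N),\qquad d_{N+1}=-c_N .
\end{equation*}
For $k\ge2$, the untruncated differences $\delta_k=c_k-c_{k-1}$ satisfy
\begin{equation*}
\delta_k=-\frac{1+\alpha}{k}\,c_{k-1}>0,\qquad
\frac{\delta_{k+1}}{\delta_k}=1-\frac{2+\alpha}{k+1},
\end{equation*}
and this ratio increases with $k$. Truncation only enlarges the last
difference, because $d_{N+1}=\delta_{N+1}-c_{N+1}>\delta_{N+1}$. Therefore
$d_2,\dots,d_{N+1}$ are positive and log-convex:
\begin{equation}
\label{eq:logconvex}
d_k^2\le d_{k-1}\,d_{k+1}\qquad(3\le k\le N).
\end{equation}

For odd $N$, put $D=d_2+d_4+\dots+d_{N+1}$. Grouping consecutive terms of
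$S(-1)$ gives the first relation below, and telescoping gives the second:
\begin{equation}
\label{eq:D}
\Delta_p=1+D,\qquad D\le\sum_{k=2}^{N+1}d_k=\alpha<1 .
\end{equation}

\section{Passivity of the FO-SLS Model for Odd Memory Lengths}

Let a device with mass $m$ and viscous damping $b$ be coupled to $H(z)$
through a position sampler and a zero-order hold. The necessary and sufficient
condition for passivity given by Colgate and Schenkel~\cite{CS} is
\begin{equation}
\label{eq:CS}
b>f(\omega)\qquad\text{for all }0\le\omega\le\pi/T,
\end{equation}
where the passivity function is
\begin{equation*}
f(\omega)=
\frac{T\,\Re\{(1-e^{-i\omega T})\,H(e^{i\omega T})\}}{2\,(1-\cos\omega T)} .
\end{equation*}
The numerator is smooth, even in $\omega$, and zero at $\omega=0$, so $f(0)$
is defined by continuity. Following~\cite{GTP}, we take Eqn.~\eqref{eq:CS} as
the test of passivity. It remains to maximize $f$, and the next lemma is the
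only estimate that this requires.

\begin{lemma}
\label{lem:key}
Let $0<\alpha<1$ and let $N$ be odd. For $q=e^{-i\theta}$ with
$0<\theta<\pi$, the number $P=(1-q)(\Delta_p-S(q))$ satisfies
\begin{equation*}
\Re\,P>0\qquad\text{and}\qquad |P|^2\le4D\,\Re\,P .
\end{equation*}
\end{lemma}

\begin{proof}
Write $N=2n-1$. As polynomials in $q$,
\begin{equation}
\label{eq:pair}
P=\sum_{j=1}^{n}\Big[d_{2j}\,(1-q^{2j})+d_{2j-1}\,(q-q^{2j-1})\Big].
\end{equation}
Indeed, the coefficient of $q^k$ on each side is $-d_k$ for $2\le k\le2n$, so
the two sides differ by a polynomial of degree at most one. Both sides vanish
at $q=\pm1$, so that polynomial is zero.

Set $s_j=\sin j\theta$ and $h_j=d_{2j}s_j+d_{2j-1}s_{j-1}$. The $j$th bracket
in Eqn.~\eqref{eq:pair} equals $2iq^jh_j$, and $\Re\{iq^j\}=s_j$. Thus
\begin{equation}
\label{eq:Ph}
|P|\le2\sum_{j=1}^{n}|h_j|,\qquad \Re\,P=2\sum_{j=1}^{n}h_js_j .
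\end{equation}
Completing the square gives
\begin{equation*}
2h_js_j=\frac{h_j^2}{d_{2j}}+d_{2j}s_j^2
-\frac{d_{2j-1}^2}{d_{2j}}\,s_{j-1}^2 .
\end{equation*}
Since $s_0=0$, summation over $j$ yields
\begin{equation*}
\Re\,P=\sum_{j=1}^{n}\frac{h_j^2}{d_{2j}}
+\sum_{j=1}^{n-1}\Big(d_{2j}-\frac{d_{2j+1}^2}{d_{2j+2}}\Big)s_j^2
+d_{2n}s_n^2 .
\end{equation*}
Every term is nonnegative by Eqn.~\eqref{eq:logconvex}, and
$h_1=d_2\sin\theta\ne0$. Hence $\Re\,P>0$. By Eqn.~\eqref{eq:Ph} and the
Cauchy--Schwarz inequality,
\begin{equation*}
|P|^2\le4\Big(\sum_{j=1}^{n}d_{2j}\Big)
\Big(\sum_{j=1}^{n}\frac{h_j^2}{d_{2j}}\Big)\le4D\,\Re\,P .\qedhere
\end{equation*}
\end{proof}

The Nyquist maximum, stated as Lemma~1 in~\cite{GTP}, now follows in strict
form by a subtraction.

\begin{lemma}
\label{lem:max}
Under Eqn.~\eqref{eq:assume} and for odd $N$,
\begin{equation*}
f(\omega)<f(\pi/T)=\frac{T}{2}\,H(-1)\qquad(0<\omega<\pi/T).
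\end{equation*}
\end{lemma}

\begin{proof}
The value $f(\pi/T)$ is read off from the definition. Let
\begin{equation*}
q=e^{-i\omega T},\qquad W=\Delta_p-S(q),\qquad L=\lambda+\Delta_p .
\end{equation*}
Then $P=(1-q)W$. By Eqn.~\eqref{eq:stable}, $L>0$ and
$L-W=\lambda+S(q)\ne0$. Eqn.~\eqref{eq:H} gives
\begin{equation*}
H(-1)-H(e^{i\omega T})=\frac{K_1\lambda\,W}{L\,(L-W)} .
\end{equation*}
Since $H(-1)$ is real and
\begin{equation*}
2(1-\cos\omega T)=2\,\Re\{1-q\}=|1-q|^2,
\end{equation*}
we obtain
\begin{align}
f(\pi/T)-f(\omega)
&=\frac{TK_1\lambda}{L\,|1-q|^2}\;\Re\Big\{\frac{P}{L-W}\Big\}\nonumber\\
&=\frac{TK_1\lambda\,\big(L\,\Re\,P-\tfrac12|P|^2\big)}
{L\,|1-q|^2\,|L-W|^2}.\label{eq:gap}
\end{align}
The last step uses $\Re\{P\overline{W}\}=|W|^2\,\Re\{1-q\}=\tfrac12|P|^2$.
By Lemma~\ref{lem:key} and Eqn.~\eqref{eq:D},
\begin{align*}
L\,\Re\,P-\tfrac12|P|^2&\ge(L-2D)\,\Re\,P\\
&=(\lambda+1-D)\,\Re\,P>0 .\qedhere
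\end{align*}
\end{proof}

\begin{remark}
The parity assumption cannot be dropped, as noted in~\cite{GTP}. For even $N$,
the last difference $d_{N+1}$ has no partner in Eqn.~\eqref{eq:pair}. For
example, $N=2$ gives $P=d_2(1-q^2)+d_3(q-q^3)$, whence
\begin{equation*}
\Re\,P=\alpha\sin^2\theta\,\big[1+\alpha+2(1-\alpha)\cos\theta\big].
\end{equation*}
If $\alpha<1/3$, this is negative for $\theta$ slightly below $\pi$.
Eqn.~\eqref{eq:gap} holds for either parity, so $f(\omega)>f(\pi/T)$ at those
frequencies.
\end{remark}

With the maximum located, we obtain the bound
of~\cite[Proposition~1]{GTP}.

\begin{proposition}
\label{prop:main}
Let the FO-SLS model in Eqn.~\eqref{eq:H} have $K_0\in\mathbb{R}$,
$K_1,B_1,T>0$, $0<\alpha<1$, and an odd memory length $N$. Then the passivity
condition in Eqn.~\eqref{eq:CS} holds if and only if
\begin{equation}
\label{eq:bound}
b>\frac{K_0T}{2}+\frac{K_1T}{2}\,
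\frac{B_1\Delta_p}{B_1\Delta_p+K_1T^\alpha},
\end{equation}
where $\Delta_p=\sum_{k=0}^{N}(-1)^kc_k=\sum_{k=0}^{N}\binom{\alpha}{k}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:max} and continuity at $\omega=0$, the maximum of $f$ on
$[0,\pi/T]$ is $f(\pi/T)=TH(-1)/2$. By Eqn.~\eqref{eq:H}, this is the
right-hand side of Eqn.~\eqref{eq:bound}.
\end{proof}

The limiting cases identified in~\cite{GTP} need no further estimate.

\begin{corollary}
For each limiting model in Table~\ref{tab:limits}, the inequality
$b>f(\omega)$ holds on all of $(0,\pi/T]$ if and only if $b-K_0T/2$ exceeds
the listed threshold. Here $N$ is odd, and the parameters that remain fixed
satisfy Eqn.~\eqref{eq:assume}.
\end{corollary}

\begin{proof}
The inequality $f(\omega)\le f(\pi/T)$ is preserved under pointwise limits of
$H$ on the unit circle, so it suffices to identify those limits.
Eqn.~\eqref{eq:stable} for all $N$ implies $\sum_{k\ge1}|c_k|\le1$. The
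binomial series therefore converges to $(1-q)^\alpha$ on the closed unit disk,
and $\Delta_p\to2^\alpha$ as $N\to\infty$. As $\alpha\to1$, we have
$S(q)\to1-q$ and $\Delta_p\to2$. In both cases
$\Re\{\lambda+S(q)\}\ge\lambda$ keeps the denominator of $H$ away from zero.
As $K_1\to\infty$, we have $H(z)\to K_0+B_1T^{-\alpha}S(z^{-1})$. Evaluating
$TH(-1)/2$ in each limit gives the table.
\end{proof}

\begin{table}[t]
\centering
\caption{Thresholds for $b-K_0T/2$ in fractional-order (FO) and
integer-order (IO) limits. The Maxwell models are the SLS models with $K_0=0$.}
\label{tab:limits}
\renewcommand{\arraystretch}{2.2}
\setlength{\tabcolsep}{4pt}
\footnotesize
\begin{tabular}{lll}
\hline
\textbf{Model} & \textbf{Limit} & \textbf{Threshold}\\
\hline
FO-SLS, full memory & $N\to\infty$ &
$\dfrac{K_1T}{2}\,\dfrac{2^\alpha B_1}{2^\alpha B_1+K_1T^\alpha}$\\
FO Kelvin--Voigt & $K_1\to\infty$ &
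$\dfrac{B_1\Delta_pT^{1-\alpha}}{2}$\\
IO-SLS & $\alpha\to1$ &
$\dfrac{K_1B_1T}{2B_1+K_1T}$\\
IO Kelvin--Voigt & $K_1\to\infty$, $\alpha\to1$ & $B_1$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
In~\cite[Proposition~1]{GTP}, the sum $\Delta_p$ is also written as
${}_2F_1(-N,-\alpha;1;-1)$. This expression is incorrect as printed: for $N=1$
it equals $1-\alpha$, whereas $\Delta_p=1+\alpha$. In terms of the rising
factorial, $\binom{\alpha}{k}=(-\alpha)_k(-1)^k/k!$. The correct expression is
thus ${}_2F_1(-N,-\alpha;-N;-1)$, with the series stopped at $k=N$.
\end{remark}

\begin{remark}
As in~\cite{GTP}, the sign of $K_0$ is unrestricted; it cancels in
Eqn.~\eqref{eq:gap}. However, Eqn.~\eqref{eq:CS} does not test the sign of the
static stiffness $H(1)$. A pure negative spring satisfies it for every $b>0$,
although it is unstable. When $K_0<0$, the physical requirement $H(1)\ge0$
should therefore be checked separately. When $K_0\ge0$, it follows from
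Eqn.~\eqref{eq:stable}.
\end{remark}

\section{Conclusions}

We have given an elementary proof of the passivity bound of Gemalmaz, Tolasa,
and Patoglu for every odd memory length, every order $0<\alpha<1$, and all
positive $K_1$, $B_1$, and $T$. The gap between the Nyquist value of the
passivity function and its value at a lower positive frequency is a positive
multiple of $L\,\Re\,P-\tfrac12|P|^2$. Log-convexity of the differences of the
weights makes $\Re\,P$ a sum of squares, and the same sum bounds $|P|^2$. The
argument also accounts for the parity assumption: an odd memory length leaves
no difference unpaired, and truncation then only strengthens the last
log-convexity inequality.

\end{document}
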